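# On the Worst-Case Efficiency of Greedy Removal in Measurement-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy removal selects $k$ of $n$ design points in $\mathbb R^p$ by repeatedly discarding the least useful one. Its known guarantees compare the output with the entire starting set and lose a factor of order $n/k$. We ask how the output compares with the best $k$ points.

For estimation error, the worst-case ratio is $(1+o(1))\,n/(3(k-p))$ as $n/k$ and $k-p$ grow. When the method is started from the support of the convex relaxation, as Wang, Yu and Singh proposed, the ratio is $1+\Theta(p^2/(k-p))$ for large $p$, with sharp constant $1/6$ when $k=o(p^2)$ and $k-p\to\infty$. This disproves their conjectured ratio $1+O(p/(k-p))$. For prediction on the pool and for D-optimality, the known guarantees are polynomially loose: the worst-case exponents of $n/k$ are exactly $2/3$ and $1/8$.

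## 1. Introduction

When responses are expensive, an experimenter who holds $n$ candidate design points may be able to measure only $k$ of them. Consider the linear model $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has full column rank and the noise is i.i.d. Gaussian with variance $\sigma^2$. Least squares on a subset $S$ has covariance $\sigma^2\Sigma_S^{-1}$, where $\Sigma_S=X_S^\top X_S$. Which subset is best depends on the purpose of the study.

**Example 1 (Estimation).** The mean square error of the coefficients is proportional to $f_A(S)=\operatorname{tr}\Sigma_S^{-1}$.

**Example 2 (Prediction).** The mean square error of the fitted values over the pool is proportional to $f_V(S)=\operatorname{tr}(X^\top X\,\Sigma_S^{-1})$.

**Example 3 (Confidence regions).** The volume of the confidence ellipsoid is determined by $f_D(S)=(\det\Sigma_S)^{-1/p}$.

Greedy removal deletes one point at a time, always the one whose loss raises the criterion least. Wang, Yu and Singh (2017) analyze it as an approximation algorithm for $f_A$ by chaining two inequalities:

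- The output is at most $\frac{n-p+1}{k-p+1}$ times worse than the whole pool.
- The whole pool is at least as good as the best $k$ points.

They then reduce $n$ to $k+p(p+1)/2$ by starting from the support of a convex relaxation, and conjecture that the resulting bound is far from the truth.

Each of the two inequalities is tight on some pool. We ask whether they can be tight on the same pool. *If a few points carry most of the information, how much of it can greedy removal throw away?*

We give matching upper and lower bounds for all three criteria. The main tool is a consequence of greediness that the one-step analysis does not use: every point deleted later was at least as costly to delete now. The fit can therefore change quickly only if the cost of deletion rises, and that cost has a ceiling.

## 2. Problem formulation and backgrounds

**Definition 1 (greedy removal).** Fix a criterion $f$, equal to $+\infty$ on singular subsets, and a budget $p\le k\le n$. Set $S_n=[n]$. For $t=n,\dots,k+1$, let $S_{t-1}=S_t\setminus\{i\}$, where $i\in S_t$ minimizes $f(S_t\setminus\{i\})$. The *approximation ratio* is
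$$\rho=\frac{f(S_k)}{\min_{|S|=k}f(S)} .$$
We write $\rho_A,\rho_V,\rho_D$ for the three criteria. All results hold for every way of breaking ties.

The continuous relaxation replaces $\Sigma_S$ by $\Sigma(\pi)=X^\top\operatorname{diag}(\pi)X$:
$$f^*=\min\{f(\pi):\ 0\le\pi_i\le1,\ \textstyle\sum_i\pi_i\le k\}.\tag{1}$$
Our upper bounds are proved against $f^*$, and our lower bounds against explicit subsets. The minimax estimation risk lies between $\sigma^2f_A^*$ and $\sigma^2\min_{|S|=k}f_A(S)$ (Wang et al., 2017), so both kinds of bound also hold against it.

**Table 1.** Worst-case ratios. The first row is for $n/k\to\infty$ and $p\ge3$, and the second for $p\to\infty$.

| Criterion, start | Earlier guarantee | Upper bound | Lower bound |
|---|---|---|---|
| A, whole pool | $\frac{n-p+1}{k-p+1}$ | $\frac{(1+o(1))n}{3(k-p+1)}$ | $\frac{(1-o(1))n}{3(k-p+3)}$ |
| A, support of (1) | $1+\frac{p(p+1)}{2(k-p+1)}$ | $\frac{(1+o(1))p^2}{6(k-p+1)}$ if $k=o(p^2)$ | $1+\frac{(1-o(1))p^2}{6(k-p+3)}$ |
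| V, whole pool | $\frac{n-p+1}{k-p+1}$ | $20(pn/k)^{2/3}$ if $k\ge2p$ | $c\,(n/k)^{2/3}$ for $p=2$ |
| D, whole pool | $\big(\binom np/\binom kp\big)^{1/p}\ge n/k$ | $C\,(n/k)^{1/8}$ | $\frac12(n/k)^{1/8}$ for $p=4$ |

### 2.1 Related work

The one-step analysis of greedy removal is due to de Hoog and Mattheij (2007) and Avron and Boutsidis (2013). Wang et al. (2017) introduced the start from the relaxed solution. Mariet and Sra (2017) extended both steps to elementary symmetric polynomials, including the determinant. These papers, like the randomized removal method of Dereziński and Warmuth (2018), bound the output in terms of the starting set. We know of no sharper analysis against the best subset for these criteria.

Such analyses exist for reverse greedy in clustering (Chrobak et al., 2006; Hershkowitz and Kehne, 2020). Il'ev (2001) treats supermodular objectives, with a guarantee that depends on a steepness parameter of the instance.

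Other methods round (1) more accurately (Nikolov et al., 2019; Allen-Zhu et al., 2021). In particular, Lau and Zhou (2022) obtain ratio $1+\epsilon$ for $f_A$ once $k=\Omega(p/\epsilon)$. Our subject is the performance of greedy removal itself, and we do not improve on those methods.

Madan et al. (2019) study forward greedy and exchange methods and give bad instances for exchange. Our first lower bound stretches coordinates so that $f_A$ becomes the variance of a single coefficient. This is a standard device, used for example in the integrality gap of Nikolov et al. (2019).

### 2.2 Notations

The rows of $X$ are $x_i^\top$. We write $\Sigma_t=\Sigma_{S_t}$, $m=n-k$ and $\phi=1/f_A$. The function $\phi$ vanishes on singular designs and is continuous in the weights and in $X$. Matrix norms and inner products are Frobenius. The leverage of $i\in S$ is $\ell_i=x_i^\top\Sigma_S^{-1}x_i$, and the leverages sum to $p$.

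## 3. Methods and main results

### 3.1 One step of greedy removal

We use two known facts. For greedy removal under $f_A$, let $\phi_t=\phi(S_t)$, and let $c_t=\phi_t-\phi_{t-1}$ be the cost of a step.

**Fact 3.1** (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013). *Deleting $i$ from $S$ increases $f_A$ by $\|\Sigma_S^{-1}x_i\|^2/(1-\ell_i)$. The smallest increase is at most $f_A(S)/(|S|-p)$. Consequently,*
$$c_t\le\frac{\phi_t}{t-p+1}\le\frac{\phi_k}{k-p+1}\qquad(k<t\le n).$$

The first claim is the Sherman–Morrison formula. The second holds because the numerators sum to $f_A(S)$ and the denominators to $|S|-p$.

**Fact 3.2.** *If $\operatorname{tr}\Theta=1$, then $\phi(\pi)\le\sum_i\pi_i\|\Theta x_i\|^2$.*

This is the usual duality bound (Pukelsheim, 1993). It follows from Cauchy–Schwarz applied to $\langle\Theta\Sigma^{1/2},\Sigma^{-1/2}\rangle=1$.

### 3.2 Estimation error: the upper bound

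**Theorem 2.** *For every $\epsilon>0$ there is $K$ such that every pool with $n\ge Kk$ satisfies*
$$f_A(S_k)\le\Big(\frac13+\epsilon\Big)\frac{n-k}{k-p+1}\,f_A^*.$$

The proof follows the $k$ points that are most important at the start. Let $R_t\in\mathbb R^{n\times p}$ have rows $\phi_t\Sigma_t^{-1}x_i$ for $i\in S_t$ and zero rows elsewhere. Let $O$ index the $k$ longest rows of $R_n$. Let $U$ be $R_n$ with all other rows set to zero, normalized so that $\|U\|=1$.

Let $Q_t$ be the orthogonal projection onto
$$\mathcal N_t=\{Y\in\mathbb R^{n\times p}:\ Y\text{ vanishes outside }S_t,\ X^\top Y\text{ is a multiple of }I\},$$
and set $z_t=\langle U,R_t\rangle$ and $\chi_t=1-\|Q_tU\|^2$. The spaces $\mathcal N_t$ are nested, so $\chi_t\in[0,1]$ can only increase as points are deleted.

**Lemma 3.** *We have $z_n^2\ge1/f_A^*$ and $z_k^2\le\phi_k$. For $k\le t<s\le n$, the quantity*
$$\Delta_{s,t}=\phi_s-\phi_t-(s-t-2k)c_s$$
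*is nonnegative, and*
$$(z_s-z_t)^2\le(\chi_t-\chi_s)(\phi_s-\phi_t),\qquad (z_s-z_t)^2\le\chi_t\,\Delta_{s,t}.\tag{2}$$

In the scaling limit these inequalities read $\dot z^2\le c\dot\chi$ and $2\dot z^2\le\chi\dot c$. Their sum bounds $3\dot z^2$ by the derivative of $c\chi$, which is the source of the constant $1/3$.

### 3.3 Estimation error: the lower bound

A small example shows how greedy removal fails. Give the rows the form $(a_i,Ld_i)$ with $L$ large. Then $\phi(S)$ is close to the residual sum of squares $\min_b\sum_{i\in S}(a_i+bd_i)^2$. In the coordinates $(a,d)$, take an *anchor* $(-1,1)$, a *bridge* $(0,B)$ with $B$ large, and $N$ copies of $(1,1)/\sqrt N$.

The fit on the full pool is $b=0$. The bridge has zero residual, so it is deleted first. After that, the choice $b=1$ shows that any $k$ rows have $\phi\le4k/N$. Yet the anchor and the bridge alone have $\phi\approx1$.

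Replacing the identical rows by a graded family gives the sharp constant.

**Theorem 4.** *For every $\epsilon>0$ there is $K$ with the following property. If $k\ge p\ge3$ and $m\ge Kp$, then on a nonempty open set of pools with $n=k+m$ rows,*
$$\rho_A\ge1+\Big(\frac13-\epsilon\Big)\frac{m}{k-p+3}.$$
*If also $m<p(p+1)/2$, the set can be chosen so that every solution of (1) gives positive weight to all $n$ rows.*

### 3.4 Starting from the relaxed solution

Wang et al. (2017, Assumption 3.1) require that any $p(p+1)/2+1$ of the pairs $(x_ix_i^\top,1)$ be linearly independent. Under this assumption they prove that a solution of (1) has at most $k+p(p+1)/2$ nonzero weights. Their algorithm runs greedy removal from that support. Let $C(p,k)$ be its worst approximation ratio over all such pools.

**Corollary 5.** *As $p\to\infty$, uniformly in $k>p$,*
$$1+(1-o(1))\frac{p^2}{6(k-p+3)}\le C(p,k)\le1+\frac{p(p+1)}{2(k-p+1)}.$$
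*If $k-p\to\infty$ and $k=o(p^2)$, then $C(p,k)=(1+o(1))\,p^2/(6(k-p))$.*

*Proof.* The displayed upper bound is theirs. For the lower bound, use Theorem 4 with $m=p(p+1)/2-1$. Their assumption fails only on a proper algebraic set, so it holds almost everywhere in our open set.

For the last claim, let $n_0$ be the size of the support. Restricting the pool to the support does not change $f_A^*$. If $n_0\ge Kk$, apply Theorem 2. Otherwise Fact 3.1 bounds the ratio by $Kk/(k-p+1)$, which is of smaller order. ∎

The ratio $1+O(p/(k-p))$ conjectured in Table 1 of Wang et al. (2017) is therefore false in the worst case. At $k=2p$ the ratio is asymptotic to $p/6$. Their sample size $k=\Omega(p^2/\epsilon)$ is necessary for the algorithm to guarantee ratio $1+\epsilon$.

### 3.5 Extensions

#### 3.5.1 Prediction error

After whitening, $f_V$ is $f_A$ on a pool with $X^\top X=I$. A point that is cheap to delete early must then be short, which limits the strength of a bridge.

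**Theorem 6.** *If $k\ge2p$, greedy removal under $f_V$ satisfies*
$$f_V(S_k)\le20\,(pn/k)^{2/3}f_V^*.$$
*There is an absolute constant $c>0$ such that, for $p=2$, every even $k\ge4$ and every $n\ge k$, some pool has $\rho_V\ge c\,(n/k)^{2/3}$.*

#### 3.5.2 D-optimality

Under $f_D$, greedy removal deletes a point of least leverage.

**Theorem 7.** *If $k\ge2p$, greedy removal under $f_D$ satisfies*
$$f_D(S_k)\le2\sqrt e\;e^{14\sqrt{p/k}}\,(n/k)^{1/8}f_D^*.$$
*For all $k\ge p$, it satisfies $f_D(S_k)\le C(n/k)^{1/8}f_D^*$ with an absolute constant $C$. For $p=4$, every $k\ge1000$ divisible by $8$ and every $n\ge k$, some pool has $\rho_D\ge\frac12(n/k)^{1/8}$.*

Mariet and Sra (2017) start from a relaxed solution supported on at most $k+p(p+1)/2$ points. For D-optimality, Theorem 7 improves their ratio from $O(1+p^2/k)$ to $O((1+p^2/k)^{1/8})$.

## 4. Discussion

Two quantities are not determined here. When $k$ is of order $p^2$ or larger, Corollary 5 places the coefficient of $p^2/k$ only between $1/6$ and $1/2$. Theorem 6 has the right exponent of $n/k$, but we do not prove that its dependence on $p$ is optimal.

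The pools of Theorem 4 form an open set, so no general-position assumption excludes them. They are nevertheless specially constructed. They do not conflict with the good performance that Wang et al. (2017) observed on random and real data.

## 5. Proofs

### 5.1 Proof of Lemma 3

Fact 3.2 with $\Theta=\phi_n\Sigma_n^{-1}$ gives, for every feasible $\pi$,
$$\phi(\pi)\le\sum_i\pi_i\|R_n(i)\|^2\le\sum_{i\in O}\|R_n(i)\|^2=z_n^2.$$

Since $X^\top R_t=\phi_tI$, we have $R_t\in\mathcal N_t$. If $Y\in\mathcal N_t$ and $X^\top Y=\lambda I$, then for every $s\ge t$,
$$\langle Y,R_s\rangle=\phi_s\operatorname{tr}(\Sigma_s^{-1}X^\top Y)=\lambda.$$
This does not depend on $s$. Hence
$$R_t=Q_tR_s,\qquad\|R_t\|^2=\phi_t,\qquad\|R_s-R_t\|^2=\phi_s-\phi_t.$$
In particular $z_k^2\le\phi_k$. Also $z_s-z_t=\langle(Q_s-Q_t)U,R_s-R_t\rangle$, which gives the first inequality in (2).

Now we use greediness. For $i\in S_s$ with leverage $\ell_i<1$, Fact 3.1 gives
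$$c_s\le\phi_s-\phi(S_s\setminus\{i\})\le\phi_s^2\,\frac{\|\Sigma_s^{-1}x_i\|^2}{1-\ell_i}.$$
Thus $\|R_s(i)\|^2\ge(1-\ell_i)c_s$, and this also holds when $\ell_i=1$.

Let $\mathcal I=S_s\setminus(S_t\cup O)$, so that $|\mathcal I|\ge s-t-k$. Obtain $Y$ from $R_s-R_t$ by setting the rows in $\mathcal I$ to zero. Then $Y\perp\mathcal N_t$ and $\langle U,Y\rangle=z_s-z_t$. Moreover,
$$\|Y\|^2\le\phi_s-\phi_t-(|\mathcal I|-p)c_s\le\Delta_{s,t}.$$
Applying Cauchy–Schwarz to $\langle U-Q_tU,Y\rangle$ finishes the proof. ∎

### 5.2 Proof of Theorem 2

Suppose the claim fails along a sequence of pools with $n/k\to\infty$. Scale each pool so that $\phi_k=k-p+1$. Then $0\le c_t\le1$, $z_k^2=o(m)$ and $z_n^2>(\frac13+\epsilon)m$.

For $\tau\in[0,1]$, put $t=n-\lfloor\tau m\rfloor$ and consider the three functions
$$(\phi_n-\phi_t)/m,\qquad z_t/\sqrt m,\qquad\chi_t .$$
By $c_t\le1$ and (2), the first two are bounded and asymptotically equicontinuous. The third is bounded and monotone. Along a subsequence they converge to $\Phi$, $Z$ and $\chi$, the first two uniformly and the third pointwise.

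The function $\Phi$ is nondecreasing and $1$-Lipschitz. We have $Z(1)=0$ and $Z(0)^2\ge\frac13+\epsilon$. For $\tau<\tau'$,
$$(Z(\tau')-Z(\tau))^2\le(\chi(\tau')-\chi(\tau))(\Phi(\tau')-\Phi(\tau)).\tag{3}$$
By Cauchy–Schwarz, (3) implies that $Z$ is absolutely continuous.

Let $\Phi$ be differentiable at $\tau$, and let $0<\eta<\tau'-\tau$. Among the steps corresponding to $[\tau,\tau+\eta]$, choose one whose cost $c_s$ is at least their average. That average tends to $(\Phi(\tau+\eta)-\Phi(\tau))/\eta$. Apply Lemma 3 with this $s$, pass to the limit, and let $\eta\downarrow0$. We obtain
$$\Delta:=\Phi(\tau')-\Phi(\tau)-(\tau'-\tau)\Phi'(\tau)\ge0,\qquad (Z(\tau')-Z(\tau))^2\le\chi(\tau')\Delta.\tag{4}$$

For fixed $\tau'$, the chord slope $(\Phi(\tau')-\Phi(\tau))/(\tau'-\tau)$ is locally Lipschitz in $\tau$. Its derivative is $\Delta/(\tau'-\tau)^2\ge0$ almost everywhere. Therefore $\Phi$ is convex.

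Divide (3) and (4) by $(\tau'-\tau)^2$ and let $\tau'\downarrow\tau$. Almost everywhere,
$$Z'^2\le\chi'\Phi',\qquad 2Z'^2\le\chi\Phi''.$$
Hence $3Z'^2\le(\chi\Phi')'$. The function $\chi\Phi'$ is nondecreasing with values in $[0,1]$, so
$$Z(0)^2\le\int_0^1Z'^2\le\frac13 .$$
This is a contradiction. ∎

### 5.3 Proof of Theorem 4

**The pool.** Fix an integer $J\ge3$ and $\gamma\in(0,1)$. Set $b_1=0$, and for $1\le j<J$ define
$$d_j=\frac1{j(j+1)},\qquad b_{j+1}=b_j+\frac{\gamma^{J-j}}{Jd_j},\qquad r_j(b)=\frac{\gamma^{J-j}j}{J}+d_j(b-b_j).$$
Then $r_j(b_{j+1})=\gamma^{J-j}(j+1)/J$. For $j\le J-2$, this is less than $r_{j+1}(b_{j+1})$. As the slopes decrease, $r_{j+1}>r_j$ on $(-\infty,b_{j+1}]$. Consequently,
$$0<r_j(b)\le\gamma^2,\qquad r_l(b)>r_j(b)\qquad(j<l<J,\ b\in[b_j,b_{j+1}]).\tag{5}$$
The intercepts $a_j=r_j(0)$ satisfy $0<a_1<\dots<a_{J-1}<\gamma$. Put $w_j=(\gamma^2-a_j^2)^{1/2}$.

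Let $N$ be the largest integer with $m':=2NJ(J^2-1)/3\le m-p$. Denote the first three coordinates by $(a,d,w)$. Unlisted coordinates are zero. Take:

- $k-2$ *plain* rows $(1,0,0)$ and one *marginal* row $(\gamma,0,0)$;
- one *anchor* $\sqrt{2N/J}\,(-b_J,1,0)$;
- for each $j<J$, *group* $j$, which has $Nj(j+1)$ copies of each of $(a_j,d_j,\pm w_j)$;
- the $p-3$ *pins* $e_4,\dots,e_p$;
- $m-m'-p+3$ *bridges* $(0,B,0)$.

The groups contain $m'$ rows, so there are $k+m$ rows in all. Finally, multiply coordinates $2,\dots,p$ by $L$.

We let $L\to\infty$ and then $B\to\infty$. Define $\psi(S)=0$ if $S$ misses a pin, and otherwise
$$\psi(S)=\min_{b,b'}\sum_{(a,d,w)\in S}(a+bd+b'w)^2,$$
with $b=0$ imposed if $S$ contains a bridge.

By Lemma 8, $\limsup\phi(S)\le\psi(S)$ for every $S$. Moreover $\phi(S)\to\psi(S)$ if $S$ misses a pin, or if the columns $d,w$ are independent on $S$. Both statements remain true if the rows are multiplied by factors tending to one. There are finitely many subsets, so it suffices to follow greedy removal for $\psi$, provided that unwanted deletions are strictly worse.

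**The order of deletion.** Suppose that the anchor and groups $j,\dots,J-1$ remain, with no other groups and no bridges. By symmetry $b'=0$. The normal equation for $b$, divided by $2N$, is
$$G_j(b):=\frac{b-b_J}{J}+\sum_{l=j}^{J-1}r_l(b)=0.$$
Downward induction gives $G_j(b)=(b-b_j)/j$. Indeed, the slope is $1/j$, and
$$G_j(b_j)=\frac{b_j-b_{j+1}}{j+1}+r_j(b_j)=0.$$

In particular, the full pool has fit $(0,0)$, with or without bridges. Deleting a bridge costs nothing. Deleting a pin costs all of $\psi$, and every other row has a nonzero residual. So the bridges are deleted first.

Next, groups $1,\dots,J-2$ are deleted in order. Assume inductively that group $j\le J-2$ is being deleted and that the counts of its two signs differ by at most one. Constants in this argument depend only on $J$ and $\gamma$.

If the counts agree, then $b'=0$ and $b$ is the root of a convex combination of $G_j$ and $G_{j+1}$. Thus $b\in[b_j,b_{j+1}]$. The anchor and group $J-1$ make the Gram matrix of the columns $d,w$ at least $\Omega(N)I$. An unpaired row therefore changes the fit by $O(1/N)$, and each group row has regression leverage $O(1/N)$. By Lemma 8, the costs of deletion are:

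- $r_l(b)^2+O(1/N)$ for a row of group $l$;
- at least $\gamma^2$ for a plain or marginal row;
- $\Omega(N)$ for the anchor or a pin.

For large $N$, (5) shows that a row of group $j$ is deleted.

If the counts differ, deleting the more frequent sign is strictly better. The two resulting sets have the same sum of squares at the fit $(b,0)$ of the balanced one. That point is not a minimizer for the unbalanced set, because $w_jr_j(b)\ne0$. This completes the induction.

**The ratio.** Once these groups are gone, all remaining rows have residual at most one in absolute value at $(b_J,0)$, and the pins have residual zero. Every remaining $k$-subset therefore has $\psi\le k-p+3$.

For comparison, take the anchor, one bridge, one group row, the pins and $k-p$ plain rows. This $k$-subset has $\psi=k-p+E$, where
$$E=\frac{2N}{J}b_J^2\ge\gamma^{2J}(1-J^{-2})\frac{m'}3 .$$
Here we used $b_J\ge\gamma^J(J^2-1)/3$. Hence
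$$\rho_A\ge1+\frac{E-3}{k-p+3}-o(1).$$
Since $m'\ge m-p-J^3$, the stated bound follows by choosing $J$ large, then $\gamma$ close to one, then $K$ large. The comparisons above are strict, so the bound persists in a neighborhood of the pool.

**The support of the relaxation.** Assume now that $m<p(p+1)/2$. We first choose weights that nearly satisfy the optimality conditions of (1).

Give weight one to the anchor and to the plain and marginal rows. Give the bridges equal weights with total
$$\frac{2N}{J}\cdot\frac{b_J-\gamma/B}{\gamma B}.$$
The weighted regression of $a$ on $d$ over these rows has fit $b=\gamma/B$. Call its residual sum of squares $\psi_B$. Give all group rows a common weight such that $\Sigma(\pi)_{33}=L\psi_B$, and give each pin weight $\psi_B/(\gamma L)$. These last weights are $O(1/L)$.

By symmetry, $\Sigma(\pi)$ consists of a $2\times2$ block and a diagonal block. Let $g_i=\psi_B\|\Sigma(\pi)^{-1}x_i\|$. For a pin, $g_i=\gamma$. For any other row $(a,d,w)$, Lemma 8 gives
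$$g_i^2\longrightarrow(a+\gamma d/B)^2+w^2\qquad(L\to\infty).$$

Let $\mathcal B$ consist of the $m+1$ rows that are neither plain nor the anchor. As $B\to\infty$, we get $g_i\to\gamma$ on $\mathcal B$, and the total weight of $\mathcal B$ tends to one. On the other $k-1$ rows, $g_i$ tends to $1$ or $\sqrt E$, both of which exceed $\gamma$.

Since $m+1\le p(p+1)/2$, an arbitrarily small perturbation makes the matrices $x_ix_i^\top$, $i\in\mathcal B$, linearly independent. Make this perturbation and recompute the $g_i$. Then set, for $i\in\mathcal B$,
$$\bar g^2=\sum_{l\in\mathcal B}\pi_lg_l^2,\qquad x_i'=\frac{\bar g}{g_i}x_i,\qquad\pi_i'=\frac{g_i^2}{\bar g^2}\pi_i .$$
The row multipliers tend to one, so the ratio bound is unaffected. The information matrix is unchanged, and all weights now lie in $(0,1]$ and sum to $k$.

The partial derivatives of $-f_A$ are $\|\Sigma^{-1}x_i'\|^2$. They are equal on $\mathcal B$ and strictly larger on the other rows, which have weight one. Hence $\pi'$ solves (1).

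This solution is unique. By strict convexity, all solutions have the same information matrix, and so the same gradient. They must then have weight one outside $\mathcal B$, and linear independence determines the weights on $\mathcal B$. By continuity of $\phi$ and compactness of the feasible set, all solutions for nearby pools are close to $\pi'$. They too have full support. ∎

### 5.4 Proof of Theorem 6

**Upper bound.** Assume $X^\top X=I$ and write $F_t=f_A(S_t)$. For $k\le t\le n$, Fact 3.1 gives $F_t\le2pn/t$ and $F_k\le2tF_t/k$. Since $\Sigma_s\preceq I$, a row $x$ deleted from $S_s$ with $s>t$ satisfies
$$\|x\|^2\le\|\Sigma_s^{-1}x\|^2\le\frac{F_s}{s-p}\le\frac{2F_t}t.$$
Also $I\preceq F_t\Sigma_t$. Every feasible $\pi$ therefore has $\Sigma(\pi)\preceq(1+2kF_t^2/t)\Sigma_t$, and
$$\frac{F_k}{f_V^*}\le\frac{2t}k+4F_t^2\le\frac{2t}k+16\Big(\frac{pn}t\Big)^2.$$
Take $t=\lceil k(pn/k)^{2/3}\rceil$. If this exceeds $n$, the bound $2n/k$ from Fact 3.1 already suffices.

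**Lower bound.** Let $J$ be large, $M=16^Jk$ and $\eta=1/500$. A group of type $(\alpha,\beta)$ has equally many rows $(\sqrt\alpha,\sqrt\beta)$ and $(\sqrt\alpha,-\sqrt\beta)$. Take:

- an anchor $(\sqrt{\eta M},0)$;
- for $0\le j\le J$, group $j$, with $2^{-j}M$ rows of type $(\eta(1+2^{-j}),\,8^j)$;
- group $J+1$, with $k$ rows of type $(\eta/2,\,16^J)$;
- $O(4^JM)$ filler rows $(\sqrt\alpha,0)$ with $\alpha\le\eta/4$, chosen to make $X^\top X$ a multiple of $I$.

There are $O(64^Jk)$ rows, and $f_V$ is proportional to $f_A$. While only fillers are deleted, the information matrix is diagonal. Fact 3.1 then shows that all fillers are deleted first.

We claim that groups $J+1,J,\dots,1$ follow in order. Suppose that group $j$ is being deleted and has at most one unpaired row. Without that row, the information matrix is $\operatorname{diag}(A,B)$, where
$$\eta M\le A\le5\eta M,\qquad B\ge4^{j-1}M.$$
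Relative to this matrix, every remaining group row has leverage $O(4^{-J})$ and satisfies $\alpha/A^2+\beta/B^2=O(M^{-2})$. By Sherman–Morrison, deleting it increases $f_A$ by
$$\frac{\alpha}{A^2}+\frac{\beta}{B^2}+O(4^{-J}M^{-2}).$$

For $j\le J$, the first term is larger in every group $l<j$ than in group $j$, by at least $20\cdot2^{-j}M^{-2}$. The second term in group $j$ is at most $16\cdot2^{-j}M^{-2}$. For $j=J+1$, the corresponding bounds are $10M^{-2}$ and $M^{-2}$. The anchor has leverage at least $1/5$, so deleting it increases $f_A$ by at least $1/(25\eta M)$.

Thus a row of group $j$ is deleted, and Lemma 9 keeps its two signs balanced to within one. This proves the claim.

Any $k$ of the remaining rows have $\Sigma_{22}\le k$, hence $f_A\ge1/k$. The anchor together with $k-2$ balanced rows of group $J+1$ has $f_A\le502/M$. So $\rho_V\ge16^J/502$.

For general $n$, take the largest $J$ that fits and pad with zero rows. For bounded $n/k$, use $\rho_V\ge1$. ∎

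### 5.5 Proof of Theorem 7

**Interpolation.** Assume $k\ge2p$. Interpolate $\Sigma_t$ linearly between integers. Use the time $\tau=\log(n/t)\in[0,T]$, where $T=\log(n/k)$, and let dots denote derivatives in $\tau$.

For $t\in(j-1,j]$, let $x$ be the row deleted from $S_j$, and let $\ell$ be its leverage in $S_j$. Then
$$\dot\Sigma=-t\,xx^\top,\qquad\ell\le p/t\le\tfrac12,\qquad x^\top\Sigma^{-1}x\le\ell+2\ell^2.$$

Put $\omega=5\sqrt{t/p}\ge7$. Define running averages by
$$\dot P=\omega(\Sigma^{-1}-P),\qquad\dot{\bar\ell}=\omega(\ell-\bar\ell),$$
with $P=\Sigma^{-1}$ and $\bar\ell=\ell$ at time zero. They average past values with the same weights. By greediness, the current row had leverage at least the then-current $\ell$ at every earlier time. Hence
$$P\preceq\Sigma^{-1},\qquad\bar\ell\le x^\top Px,\qquad\bar\ell\le p/t.\tag{6}$$

**A bound on the motion.** Let $\mu_1,\dots,\mu_p\in(0,1]$ be the eigenvalues of $P\Sigma$. The matrix $H=P^{-1/2}\dot PP^{-1/2}$ has eigenvalues $h_j=\omega(1/\mu_j-1)\ge0$. Define
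$$\mathcal D=\operatorname{tr}(P\Sigma)-p-\log\det(P\Sigma)\ge0,\qquad\Lambda=-\log\det(P\Sigma)\big|_{\tau=T}.$$
Differentiation and (6) give
$$\dot{\mathcal D}=-\sum_j\frac{h_j^2}{\omega+h_j}+t\,x^\top(\Sigma^{-1}-P)x\le-\sum_j\frac{h_j^2}{\omega+h_j}+t(\ell-\bar\ell)+\frac{2p^2}t.$$

Multiply by $\omega$ and integrate. Since $\omega$ decreases and $\mathcal D(0)=0$, we have $\int\omega\dot{\mathcal D}\ge\omega(T)\mathcal D(T)$. Integration by parts and (6) give
$$\int t\dot{\bar\ell}\le p+\int t\bar\ell\le p+\log\frac{\det\Sigma_n}{\det\Sigma_k}=p+\Lambda+\int\sum_jh_j .$$
Therefore
$$\int\sum_j\Big(\frac{\omega h_j^2}{\omega+h_j}-h_j\Big)\le p+\Lambda-\omega(T)\mathcal D(T)+\int\frac{2\omega p^2}t.\tag{7}$$

For $h\ge0$ and $0<a<\omega$,
$$ah-\frac{\omega h^2}{\omega+h}=\frac{a\omega h-(\omega-a)h^2}{\omega+h}\le\frac{a^2}{4(1-a/\omega)}.$$
Taking $a=1$ and $a=3$ yields
$$(h-1)_+\le\frac12\Big(\frac{\omega h^2}{\omega+h}-h\Big)+\frac18+\frac7\omega.\tag{8}$$

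**Comparison with an arbitrary design.** Let $V=(tP)^{-1}$, so that $\dot V=V^{1/2}(I-H)V^{1/2}$. Define
$$W(\tau)=V(T)+\int_\tau^TV^{1/2}(H-I)_+V^{1/2}.$$
Then $W(0)\succeq W(\tau)\succeq V(\tau)$. It follows that
$$-\frac{d}{d\tau}\log\det W\le\sum_j(h_j-1)_+.$$

By (6), a row deleted from $S_j$ satisfies $x^\top W(0)^{-1}x\le j\,x^\top\Sigma_j^{-1}x\le p$. Over the surviving rows, these quantities sum to at most $k\operatorname{tr}(P(T)\Sigma_k)\le kp$. Every feasible $\pi$ thus satisfies $\operatorname{tr}(W(0)^{-1}\Sigma(\pi))\le2kp$. By the arithmetic–geometric mean inequality,
$$(\det\Sigma(\pi))^{1/p}\le2k\,(\det W(0))^{1/p}.$$

Also $\det(kV(T))=e^\Lambda\det\Sigma_k$. Combining these facts with (7) and (8) gives
$$\log\frac{f_D(S_k)}{f_D^*}\le\log2+\frac12+\frac T8+\int\Big(\frac7\omega+\frac{\omega p}t\Big)+\frac{3\Lambda-\omega(T)\mathcal D(T)}{2p}.$$

Since $\int\sqrt{p/t}\,d\tau\le2\sqrt{p/k}$, the integral is at most $12.8\sqrt{p/k}$. The function $-3\log\mu-\omega(\mu-1-\log\mu)$ is maximized at $\mu=1-3/\omega$, where it is at most $9/\omega$. So the last term is at most $0.9\sqrt{p/k}$. This proves the first claim.

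For $p\le k<2p$, each step multiplies the determinant by at least $1-p/t$. All steps from size $2p$ downward therefore increase $f_D$ by a factor of at most $\binom{2p}{p}^{1/p}\le4$. Since $f_D^*$ is nonincreasing in the budget, the second claim follows.

**Lower bound.** Let $N=k/4\ge250$, and let $J$ be the largest integer with $kJ(J+1)/2\le n$. Let $v$ range over the four vectors in $\{\pm1\}^3$ whose coordinates have product one. They form a regular tetrahedron, with $\sum v=0$ and $\sum vv^\top=4I$.

For $1\le j\le J$, group $j$ contains $Nj$ copies of each of the four rows $(\sqrt j,\ v/\sqrt j)$. Pad the pool with zero rows, which are deleted first.

We claim that groups $J,\dots,2$ are then deleted in order. Suppose that groups $1,\dots,j$ are intact, and that the four counts in the last remaining group, $j+1$, lie in $\{u,u+1\}$. With all four counts set to $u$, the information matrix is $\Sigma^0=4N\operatorname{diag}(A,BI_3)$, where
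$$A=\sum_{l\le j}l^2+\theta(j+1)^2,\qquad B=j+\theta,\qquad\theta=\frac u{N(j+1)}\in[0,1].$$
The ratio $R=3A/B$ lies between $(j+1)(j+\frac12)$ and $(j+2)(j+\frac32)$.

Relative to $\Sigma^0$, a row of group $l$ has leverage $\lambda_l=(l+R/l)/(4NA)$. For $l\le j$,
$$4NA(\lambda_l-\lambda_{j+1})=(j+1-l)\Big(\frac R{l(j+1)}-1\Big)\ge\frac1{2j},\qquad 4NA\lambda_{j+1}\le6j .$$
Using $A\ge j^3/3$, we get
$$\frac{\lambda_l}{\lambda_{j+1}}\ge1+\frac1{12j^2}>1+\frac{18}{Nj^2}\ge1+4\lambda_{j+1}.$$

The actual information matrix lies between $\Sigma^0$ and $(1+4\lambda_{j+1})\Sigma^0$. So the least leverage occurs only in group $j+1$. Reflections of the tetrahedron and Lemma 9 keep the four counts within one of each other. This proves the claim.

The output is group $1$, with information matrix $4NI$. Taking $N/2$ copies of each row type from groups $1$ and $J$ gives a matrix at least $2N\operatorname{diag}(J+1,I_3)$. Since $(J+1)^2>n/k$,
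$$\rho_D\ge\tfrac12(J+1)^{1/4}\ge\tfrac12(n/k)^{1/8}.\qquad∎$$

## Appendix A. Technical lemmas

**Lemma 8.** *Let $Z=[a,Z']$, let $\psi=\min_b\|a+Z'b\|^2$, and let $\Sigma_L=\Gamma Z^\top Z\Gamma$ with $\Gamma=\operatorname{diag}(1,L,\dots,L)$. Then $1/\operatorname{tr}\Sigma_L^{-1}\le\psi$. If $Z'$ has independent columns and $b$ is the minimizer, then:*

1. *$1/\operatorname{tr}\Sigma_L^{-1}\to\psi$ as $L\to\infty$.*
2. *If $\psi>0$, then $\psi\,\Sigma_L^{-1}\Gamma z\to(z_1+b^\top z')e_1$ for every $z=(z_1,z')$.*
3. *Deleting a row with residual $r$ lowers $\psi$ by at least $r^2$. It lowers $\psi$ by exactly $r^2/(1-h)$ if the row has leverage $h<1$ in $Z'$.*

*The limits also hold along matrices $Z_L\to Z$.*

*Proof.* If $Z^\top Z$ is nonsingular, the first row of its inverse is $(1,b^\top)/\psi$. The inequality and both limits follow from $\Sigma_L^{-1}=\Gamma^{-1}(Z^\top Z)^{-1}\Gamma^{-1}$. If it is singular, the inequality is trivial, and independence of the columns of $Z'$ forces $\psi=0$. The inequality then gives the first limit. The last statement is the usual deletion formula for least squares. ∎

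**Lemma 9.** *Let $\Sigma\succ0$ be invariant under an orthogonal map that exchanges $v$ and $v'\ne\pm v$. If the current information matrix is $\Sigma+vv^\top$, then deleting $v$ is strictly better than deleting $v'$, for both $f_A$ and $f_D$.*

*Proof.* The matrices $\Sigma\pm(vv^\top-v'v'^\top)$ are distinct, have the same eigenvalues, and average to $\Sigma$. Both $\operatorname{tr}\Sigma^{-1}$ and $-\log\det\Sigma$ are strictly convex. ∎
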